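\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\vote}{\mathsf{vote}}
\newcommand{\wt}{\mathsf{wt}}
\newtheorem{new-claim}{Claim}

\title{Popular Edges by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Let $G$ be a bipartite graph with strict preference lists. Cseh and Kavitha proved that an edge
of a popular matching in $G$ always lies in a stable matching or in a dominant matching. We give a
short proof in which one argument covers both alternatives. A dual certificate of the popular
matching tells each vertex where to cut off its preference list, and any stable matching of the
truncated instance does the job. The only results we assume are Egerv\'ary's theorem and the
existence of stable matchings.
\end{abstract}

\section{Introduction}
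\label{sec:intro}
Our input is a bipartite graph $G=(A\cup B,E)$ in which every vertex ranks its incident edges
strictly and would rather have any of them than be unmatched. The {\em popular edge} problem asks
whether a given edge $e^*$ can be extended to a matching that loses no election.

Write $V=A\cup B$, and let $V(M)$ be the set of vertices matched in a matching $M$. For matchings
$N$ and $M$, let $\Delta(N,M)$ be the number of vertices that are better off in $N$ than in $M$,
minus the number that are worse off. An edge {\em blocks} $M$ if both of its endpoints prefer it to
their assignments in $M$, and $M$ is {\em stable} if no edge blocks it.

\begin{definition}
A matching $M$ is {\em popular} if $\Delta(N,M)\le 0$ for every matching $N$. It is {\em dominant}
if, in addition, $\Delta(N,M)<0$ whenever $|N|>|M|$.
\end{definition}

Stable matchings are popular~\cite{Gar75}, but they need not cover all popular edges. The standard
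example is a path with three edges whose middle edge is the first choice of both its endpoints.
The middle edge alone is the only stable matching, while the two outer edges form a dominant
matching. Cseh and Kavitha~\cite{CK18} showed that these two classes always suffice.

\subsubsection{Our contribution.}
We give a simpler proof of their theorem. We state it for all edges of a popular matching at once,
a form that their proof also yields.

\begin{theorem}[Cseh and Kavitha]
\label{thm:main}
Let $G=(A\cup B,E)$ be a bipartite graph with strict preference lists and let $M$ be a popular
matching in $G$. Then $M\subseteq S\cup D$ for some stable matching $S$ and some dominant matching
$D$. In particular, if an edge $e^*$ lies in a popular matching, then it lies in a stable matching
or in a dominant matching.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item[(i)] Duality labels every vertex with $0$, $1$ or $-1$ (Lemma~\ref{lem:witness}).
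\item[(ii)] For $C=\{0\}$ and $C=\{-1,1\}$ we define an instance $G_C$. Its stable matchings give
stable matchings of $G$ in the first case and dominant ones in the second (Lemma~\ref{lem:dom}).
\item[(iii)] For either $C$, one truncation of the lists in $G_C$ produces a stable matching that
keeps all edges of $M$ whose endpoints have labels in $C$ (Lemma~\ref{lem:main}).
\end{enumerate}
Steps (i) and (ii) are known, and we include short proofs of them. Step (iii) is our contribution.
It treats $S$ and $D$ together, treats $A$ and $B$ alike, and comes down to adding two inequalities.

\subsubsection{Related results.}
The proof in~\cite{CK18} rests on the description of popularity by forbidden alternating paths and
cycles due to Huang and Kavitha~\cite{HK13}. It splits $M$ into two parts and transforms each part
by its own run of the Gale--Shapley algorithm from a prescribed starting matching. Each run is
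followed by a case analysis of the edges between the parts.

The closest work, and the simplest earlier treatment that we know, is by Cseh, Faenza, Kavitha and
Powers~\cite[Claim~1 and Lemma~3]{CFKP22}. They split $M$ according to whether the dual labels are
zero, and we take this split from them. They keep the two runs of~\cite{CK18} and shorten the
analysis of the one that produces $D$. That analysis uses men-optimality on one side and the
history of the run on the other, checks the crossing edges class by class, and ends with the
characterization of dominance by augmenting paths. Our proof needs no starting matchings, no
optimality or other property of a particular run, and no alternating paths.

Dual certificates of popularity were introduced by Kavitha, Mestre and Nasre~\cite{KMN11}, and their
$\{0,\pm1\}$ form is due to Kavitha~\cite{Kav16}. The instance $G_{\{-1,1\}}$ is the bidirected graph
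of Faenza, Kavitha, Powers and Zhang~\cite{FKPZ19}, which simplifies constructions
in~\cite{Kav14,CK18}. It is a classical idea that a vertex may discard everything below an edge that
is the first choice of its other endpoint: it drives the first phase of Irving's
algorithm~\cite{Irv85,GI89}. The new point here is that suitable edges can be read off a dual
certificate. Chatterjee and Nimbhorkar~\cite{CN22} extended the edge statement of
Theorem~\ref{thm:main} to instances with critical vertices on one side, following the plan
of~\cite{CK18}.

\paragraph{Organization of the paper.}
Sections~\ref{sec:witness} and~\ref{sec:dom} carry out steps (i) and (ii).
Section~\ref{sec:edge} contains the truncation and the proof of Theorem~\ref{thm:main}.

\section{A certificate for popular matchings}
\label{sec:witness}
Let $M$ be a matching and let $e$ be an edge at $u$. Put $\vote_u(e,M)=0$ if $e\in M$. For
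$e\notin M$, put $\vote_u(e,M)=1$ if $u$ prefers $e$ to its assignment in $M$, and
$\vote_u(e,M)=-1$ otherwise. For $e=(u,v)$ let $\wt_M(e)=\vote_u(e,M)+\vote_v(e,M)$. Counting
separately the votes of the vertices inside and outside $V(N)$, we get for every matching $N$
\begin{equation}
\label{eq:count}
\Delta(N,M)\;=\;\sum_{e\in N}\wt_M(e)\;-\;|V(M)\setminus V(N)|.
\end{equation}

We use Egerv\'ary's theorem~\cite[Theorem~17.1]{Sch03}: {\em in a bipartite graph with edge weights
$w:E\to\mathbb{Z}_{\ge0}$, the maximum weight of a matching equals the minimum of $\sum_u y_u$ over
all $y:V\to\mathbb{Z}_{\ge0}$ such that $y_u+y_v\ge w(e)$ for every edge $e=(u,v)$.}

\begin{lemma}[\cite{KMN11,Kav16}]
\label{lem:witness}
Every popular matching $M$ has a {\em witness}: a vector $\alpha\in\{0,\pm1\}^V$ such that
$\alpha_u=0$ for $u\notin V(M)$, $\alpha_u=-\alpha_v$ for $(u,v)\in M$, and
\begin{equation}
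\label{eq:witness}
\wt_M(e)\;\le\;\alpha_u+\alpha_v\qquad\text{for every edge } e=(u,v).
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi$ be the indicator vector of $V(M)$ and give $e=(u,v)$ the weight
$w(e)=\wt_M(e)+\chi_u+\chi_v$. This is nonnegative, as only matched vertices vote $-1$.
By~(\ref{eq:count}), a matching $N$ has weight $\Delta(N,M)+2|M|$, so the maximum weight is $2|M|$.
Take $y$ from Egerv\'ary's theorem. Its entries sum to $2|M|$, and each of the $|M|$ disjoint edges
of $M$ has weight $2$. Hence $y_u+y_v=2$ for $(u,v)\in M$, and $y$ vanishes outside $V(M)$.
So $\alpha=y-\chi$ is a witness. \qed
\end{proof}

\section{A source of dominant matchings}
\label{sec:dom}
Let $C$ be $\{0\}$ or $\{-1,1\}$. The multigraph $G_C$ has vertex set $V$. For every $(a,b)\in E$
and every $c\in C$, it has one {\em copy} $f$ of $(a,b)$, with {\em grades} $g_a(f)=c$ and
$g_b(f)=-c$ at its two ends. A vertex prefers copies of higher grade at its own end, and it ranks
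copies of equal grade as in $G$. Thus $G_{\{0\}}$ is $G$ itself. A matching in $G_C$ {\em projects}
to a matching in $G$ when we forget the grades. The votes on a copy are those on the original edge.

Let $M$ be a matching in $G$, let $t$ be a copy of the edge of $M$ at $u$, and let $f$ be any edge of
$G_C$ at $u$. Then
\begin{equation}
\label{eq:compare}
u \text{ prefers } f \text{ to } t\quad\Longleftrightarrow\quad g_u(f)+\vote_u(f,M)\;>\;g_u(t).
\end{equation}
Indeed, for equal grades this is the definition of the vote. Unequal grades differ by $2$, and then
the grades alone decide both sides.

We use the theorem of Gale and Shapley~\cite{GS62}: {\em a bipartite multigraph in which every vertex
ranks its incident edges strictly has a stable matching.} Parallel edges do not affect its proof,
as proposals are simply made along edges.

\begin{lemma}[\cite{CK18,FKPZ19}]
\label{lem:dom}
The projection $D$ of a stable matching $N$ in $G_{\{-1,1\}}$ is dominant in $G$.
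\end{lemma}
\begin{proof}
Let $\beta_u$ be the grade at $u$ of its edge in $N$, and let $\beta_u=-1$ if $u$ is unmatched.
Then $u$ prefers $f$ to its assignment in $N$ exactly when $g_u(f)+\vote_u(f,D)>\beta_u$. This
is~(\ref{eq:compare}) if $u$ is matched, and both statements are true if $u$ is unmatched.

We first show that $\wt_D(e)\le\beta_u+\beta_v$ for every edge $e=(u,v)$. For $e\in D$ both sides
are $0$. For $e\notin D$, the numbers $\vote_u(e,D)-\beta_u$ and $\vote_v(e,D)-\beta_v$ lie in
$\{0,\pm2\}$. If their sum were positive, then one of them, say the first, would be $2$ and the
other would be at least $0$. The copy of $e$ with grade $-1$ at $u$ and grade $1$ at $v$ would then
block $N$.

Now let $K$ be any matching in $G$. We have $\beta\ge-1$ everywhere, $\beta$ sums to $0$ over $V(D)$,
and $\beta=-1$ outside $V(D)$. So~(\ref{eq:count}) gives
\[
\Delta(K,D)\;\le\;\sum_{u\in V(K)}\beta_u-|V(D)\setminus V(K)|
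\;\le\;\sum_{u\in V(K)\cup V(D)}\beta_u\;=\;-|V(K)\setminus V(D)|.
\]
The last expression is never positive, and it is negative when $|K|>|D|$. \qed
\end{proof}

\section{The popular edge problem}
\label{sec:edge}
The linear time algorithm of~\cite{CK18} looks for a stable matching of $G_{\{0\}}$ or of
$G_{\{-1,1\}}$ that contains a copy of $e^*$. If it finds one, then the projection is a popular
matching containing $e^*$. The next lemma shows that the search succeeds whenever such a popular
matching exists, and it implies Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:main}
Let $M$ be a popular matching with witness $\alpha$, and let $C$ be $\{0\}$ or $\{-1,1\}$. Then $G_C$
has a stable matching that contains a copy of every edge $(u,v)\in M$ with $\alpha_u,\alpha_v\in C$.
\end{lemma}
\begin{proof}
For $u\in V(M)$, let the {\em cutoff} $t_u$ be the copy of $u$'s edge in $M$ whose grade at $u$ is
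$\alpha_u$ or $\alpha_u-1$, if there is such a copy. There is at most one, and its grade at $u$ is
as follows.
\[
\begin{array}{l|ccc}
 & \ \alpha_u=1\ & \ \alpha_u=0\ & \ \alpha_u=-1\ \\ \hline
C=\{0\} & 0 & 0 & \text{no cutoff}\\
C=\{-1,1\}\ & 1 & -1 & -1
\end{array}
\]
Vertices outside $V(M)$ have no cutoff. Every vertex $u$ with a cutoff deletes from $G_C$ all its
edges that it ranks below $t_u$. Let $H$ be the multigraph that remains. The following claim is
proved at the end of this section.

\begin{new-claim}
\label{clm:first}
If $(u,v)\in M$ and $u$ has a cutoff, then $t_u$ belongs to $H$ and is the first choice of $v$ in $H$.
\end{new-claim}

Let $N$ be any stable matching in $H$. Every vertex $u$ with a cutoff is matched in $N$, since
otherwise $t_u$ would block $N$ by Claim~\ref{clm:first}. The edge of $u$ in $N$ was not deleted, so
$u$ prefers it to every edge that $u$ deleted. Hence no deleted edge blocks $N$, and $N$ is stable
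in $G_C$.

Let $(u,v)\in M$ with $\alpha_u,\alpha_v\in C$. As $\alpha_v=-\alpha_u$, the cutoffs $t_u$ and $t_v$
are the same copy, namely the one with grades $\alpha_u$ at $u$ and $\alpha_v$ at $v$. By
Claim~\ref{clm:first}, this copy is the first choice in $H$ of both its endpoints. So it belongs
to $N$. \qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}.}
Take a witness $\alpha$ of $M$ from Lemma~\ref{lem:witness}. Lemma~\ref{lem:main} with $C=\{0\}$
gives a stable matching $S$ in $G$ that contains the edges of $M$ with labels $0,0$.
Lemma~\ref{lem:main} with $C=\{-1,1\}$, followed by Lemma~\ref{lem:dom}, gives a dominant matching $D$
that contains the edges of $M$ with labels $1,-1$. Every edge of $M$ is of one of these two
kinds. \qed

\subsubsection{Proof of Claim~\ref{clm:first}.}
We have $g_v(t_u)=-g_u(t_u)\ge-\alpha_u=\alpha_v$. If $v$ has a cutoff, then it is a copy of the same
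edge and its grade at $v$ is at most $\alpha_v$. So $v$ does not delete $t_u$, and $t_u$ belongs
to $H$.

Suppose that $v$ prefers some edge $f$ of $H$ to $t_u$, and let $x$ be the other endpoint of $f$.
By~(\ref{eq:compare}),
\begin{equation}
\label{eq:v}
g_v(f)+\vote_v(f,M)\;>\;g_v(t_u)\;\ge\;\alpha_v.
\end{equation}
At the other endpoint we have
\begin{equation}
\label{eq:x}
g_x(f)+\vote_x(f,M)\;\ge\;\alpha_x.
\end{equation}
To see this, first let $x$ have a cutoff. Then $f\ne t_x$, for otherwise $(x,v)\in M$, so that $x=u$
and $f=t_u$. Since $x$ did not delete $f$, it prefers $f$ to $t_x$. By~(\ref{eq:compare}), the left
side of~(\ref{eq:x}) is an integer larger than $g_x(t_x)\ge\alpha_x-1$. If $x$ has no cutoff,
then~(\ref{eq:x}) is immediate: either $x\notin V(M)$, so its vote is $1$ and $\alpha_x=0$, or
$C=\{0\}$ and $\alpha_x=-1$.

Add~(\ref{eq:v}) and~(\ref{eq:x}). The grades cancel, leaving $\wt_M((v,x))>\alpha_v+\alpha_x$.
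This contradicts~(\ref{eq:witness}). \qed

\subsubsection{Conclusions and open problems.}
The stable matching and the dominant matching in Theorem~\ref{thm:main} come from the same
operation: round the witness down to the available grades, truncate there, and take any stable
matching. Bipartiteness enters only through the theorems of Egerv\'ary and of Gale and Shapley.
We leave open whether truncation gives an equally short proof of the extension to critical vertices
in~\cite{CN22}.

\end{document}
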